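# Memory of the initial configuration in interacting Bessel processes and Dyson's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting Bessel processes lose track of their initial configuration when the inverse temperature $\beta$ or the Bessel index $\nu$ tends to infinity. We ask what they remember at finite $\beta$ and $\nu$, and whether this can exceed what the frozen system remembers. Memory is measured by the Fisher information that the positions at time $t$ carry about the initial positions. For Dyson's model with $N$ particles started at distinct points, we prove that this matrix is bounded by its own freezing limit, for every $\beta>0$ and every $N$. For interacting Bessel processes we prove the corresponding bound with the frozen system observed at an earlier time $ct$. One may take $c=1/28$ if $\beta\ge1$ and $\nu\ge2N+1$, and $c=1/(36\sqrt N)$ if $\beta\ge2$ and $\nu\ge1/2$. In the latter range we also show that two fixed initial configurations whose even moments first differ at order $2n$ become indistinguishable at a time of order $\beta^{-1+1/(2n)}\nu^{-1/2}$. The freezing regime therefore has $N$ separated time scales, while in the regime $\nu\to\infty$ they are all of the same order.

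## 1. Introduction

The interacting Bessel process is a system of $N$ Brownian particles on the half-line, repelled by one another, by their mirror images and by the origin. It lives in the closure of the Weyl chamber $C_B=\{0<x_1<\dots<x_N\}$. Its transition probability density $p(t,y|x)$ solves the backward equation

$$
\frac{\partial p}{\partial t}=\frac12\Delta^{(x)}p+b(x)\cdot\nabla^{(x)}p,\qquad b_i(x)=\frac\beta2\Bigg[\frac{2\nu+1}{2x_i}+\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}\Bigg],\tag{1}
$$

with $\beta>0$ and $\nu\ge-1/2$. Dyson's model is the analogous process for the chamber $C_A=\{x_1<\dots<x_N\}$, with drift $b_i(x)=\frac\beta2\sum_{j\ne i}(x_i-x_j)^{-1}$. We call these the processes of type $B$ and type $A$.

Andraus, Katori and Miyashita [1] studied the type $B$ process in the regimes

$$
\beta\to\infty\ \text{ with $\nu$ fixed (freezing)},\qquad\qquad \nu\to\infty\ \text{ with $\beta$ fixed},\tag{2}
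$$

after treating the freezing of type $A$ in [2]. In both regimes the scaled positions have a limit that does not depend on $x$. At the limiting positions the generalized Bessel function reduces to $e^{|x|^2/2t}$, and this cancels the only other factor of $p$ that contains $x$.

We ask what is left of $x$ before the limit is taken. Can thermal motion preserve information that the frozen system has lost? Do the two regimes erase the features of $x$ in the same way? We measure memory by the Fisher information matrix

$$
\mathcal I_t(x)=\int\big(\nabla^{(x)}\log p\big)\big(\nabla^{(x)}\log p\big)^{T}\,p(t,y|x)\,dy.\tag{3}
$$

The frozen counterpart of (3) is defined as follows. Let $\Phi_t$ be the flow of $\dot x=b(x)$, which preserves the open chamber [4], and let $J_t$ be its Jacobian at $x$. Voit and Woerner [5] showed that for $x=\sqrt\beta z$ and $\beta\to\infty$, the deviation of the process from $\Phi_t(x)$ converges to the Gaussian vector $J_t\int_0^tJ_\tau^{-1}dB_\tau$. Moving $x$ by $u$ shifts this vector by $J_tu$. The Fisher information of that Gaussian shift is

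$$
\mathcal I^\infty_t(x)=\Big(\int_0^t(J_\tau^TJ_\tau)^{-1}d\tau\Big)^{-1}.\tag{4}
$$

The standard bound on (3) is $\mathcal I_t\le1/t$, the reverse Poincaré inequality that follows from convexity of the log-potential [8, 9]. It treats all directions alike and does not improve with $\beta$, $\nu$ or $N$. Theorems 1 and 2 bound (3) in terms of (4) instead. Corollary 3 deduces that memory decays geometrically in the number of moments left unchanged by a perturbation. Theorem 4 finds the time at which each moment is forgotten.

Among earlier results, Andraus and Miyashita [3] computed the leading large-$\beta$ correction to the steady state, which for symmetric data involves only $|x|^2$. Mixing times of the Ornstein–Uhlenbeck versions were studied in [10, 11]. These works compare the process with its steady state. The closest work on finer features of $x$ is by Thépaut and Verzelen [12], whose real matrix model is the case $\beta=1$ with half-integer $\nu$. Building on [13], they estimate even moments of singular values and prove minimax lower bounds. The frozen flows are the finite free heat flows of [6, 7]. The Fisher information in those two papers is, up to normalization, the squared norm of the drift, which is a different quantity from (3). To our knowledge, (3) and (4) have not been compared at finite $\beta$ before.

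Our proofs borrow three ideas. Bordering a matrix with gamma-distributed weights for general $\beta$ appears in Forrester and Rains [14] and in Edelman's method of ghosts [15]. Letting a Laplacian act on formal trace polynomials is as in [16]. The frozen flow is handled by the Christoffel–Darboux identity of Heilmann and Lieb [17].

Section 2 states the results. Section 3 constructs a matrix heat operator for arbitrary $\beta$, and Section 4 uses it to prove the theorems. Section 5 lists what remains open. Two appendices contain the algebraic verifications.

## 2. Main results

Put $s_i=x_i$ in type $A$ and $s_i=x_i^2$ in type $B$, and let $\pi_a=\sum_is_i^a$. An *invariant polynomial* is a symmetric polynomial in $s$. We write $P_t$ for the semigroup, and $\operatorname{Var}f=P_t(f^2)(x)-(P_tf(x))^2$. Matrix inequalities are meant in the sense of quadratic forms.

For $g\in\mathbb R^N$ and a nonempty set $S\subset\{1,\dots,N\}$, define

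$$
g[S]=\sum_{i\in S}\frac{g_i}{\prod_{j\in S\setminus\{i\}}(s_i-s_j)},\qquad \partial_SF=(\nabla_sF)[S].\tag{5}
$$

Sums over $S$ run over all nonempty subsets. If $F$ is invariant, then $\partial_SF$ is a polynomial in $s$.

We begin with Dyson's model, where the answer is exact.

**Theorem 1.** *Consider type $A$ with $\beta>0$, $N\ge1$, $t>0$ and $x\in C_A$. Then*

$$
\mathcal I_t(x)\le\mathcal I_t^\infty(x).\tag{6}
$$

*For every invariant polynomial $f$, the function $F=P_tf$ satisfies $|J_t^{-T}\nabla F|^2\le P_t|\nabla f|^2$ and*

$$
\operatorname{Var}f\ \ge\ \frac2\beta\sum_S(|S|-1)!\Big(\frac{\beta t}2\Big)^{|S|}(\partial_SF)^2\ =\ \nabla F^T(\mathcal I^\infty_t)^{-1}\nabla F.\tag{7}
$$

*The bound (6) is sharp: for $z\in C_A$, the matrix $\mathcal I_t^\infty(\sqrt\beta z)$ does not depend on $\beta$, and $\mathcal I_t(\sqrt\beta z)$ converges to it as $\beta\to\infty$.*

The terms with $|S|=1$ in (7) give the classical bound $\operatorname{Var}f\ge t|\nabla F|^2$.

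### 2.1. Interacting Bessel processes and their frozen flow

For type $B$, set

$$
\kappa_n=\beta-1+\beta\big(\nu-n-\tfrac12\big)_+.\tag{8}
$$

**Theorem 2.** *Consider type $B$ with $\beta\ge1$, $\nu\ge1/2$, $N\ge1$, $t>0$ and $x\in C_B$. For every invariant polynomial $f$, the function $F=P_tf$ satisfies*

$$
\operatorname{Var}f\ \ge\ \frac2\beta\sum_S(|S|-1)!\prod_{j\in S}\big[\beta t\,(x_j^2+\kappa_{|S|}t)\big]\,(\partial_SF)^2.\tag{9}
$$

*If $\kappa_N>0$, then*

$$
\mathcal I_t(x)\le\mathcal I^\infty_{ct}(x),\qquad c=\frac1{16}\sqrt{\frac{\kappa_N}{\beta(\nu+N)}}.\tag{10}
$$

*In particular, the inequality in (10) holds with $c=1/28$ if $\nu\ge2N+1$, and with $c=1/(36\sqrt N)$ if $\beta\ge2$.*

As $\nu\to\infty$, the weights in (9) are asymptotic to those of (7) at time $2\beta\nu t^2$. This matches the passage from the intertwining operator of type $B$ to that of type $A$ found in [1].

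### 2.2. Forgetting times in the two limiting regimes

Let $d_t(x,x')=\|\sqrt{p(t,\cdot|x)}-\sqrt{p(t,\cdot|x')}\|_{L^2}$ be the Hellinger distance.

**Corollary 3.** *Let $1\le n\le N$. In type $A$, let $\beta>0$ and put $\varrho=\beta t/2$. In type $B$, let $\beta\ge1$, $\nu\ge1/2$, $\kappa_n>0$ and put $\varrho=\beta\kappa_nt^2$. Suppose that $x$ and $x'$ are joined by a rectifiable curve in the closed chamber along which $\pi_1,\dots,\pi_{n-1}$ are constant and $s_N-s_1\le R$. If $\Lambda$ is its length in the variables $s$, then*

$$
d_t(x,x')^2\le\frac{n\beta\Lambda^2}{8\varrho}\Big(\frac{eR^2}{N\varrho}\Big)^{n-1}.\tag{11}
$$

The two laws in (11) need not be close to the steady state. For fixed $x$ and $x'$, the dependence on $\beta$, $\nu$ and $t$ is optimal in the following sense.

**Theorem 4.** *Consider type $B$. Let $x\ne x'$ lie in the closure of $C_B$, and let $n\le N$ be the least integer with $\sum_ix_i^{2n}\ne\sum_ix_i'^{\,2n}$. There is a constant $C$, depending only on $N$, $x$ and $x'$, such that for all $\beta\ge2$, $\nu\ge1/2$ and $t>0$,*

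$$
\frac1C\min\Big\{1,\Big(\frac{t_n}t\Big)^n\Big\}\le d_t(x,x')\le C\min\Big\{1,\Big(\frac{t_n}t\Big)^n\Big\},\qquad t_n=\frac{\beta^{1/(2n)}}{\beta\sqrt\nu}.\tag{12}
$$

*Moreover, the total variation distance between the two laws is at least $1-Ct/t_n$.*

Thus the two laws become mutually singular when $t/t_n\to0$ and merge when $t/t_n\to\infty$. Every $n\in\{1,\dots,N\}$ occurs for some pair $x,x'$. In the freezing regime $t_N\ll\dots\ll t_2\ll t_1$, so the moments are forgotten one at a time, with $|x|^2$ last. In the regime $\nu\to\infty$ they are all forgotten on the single scale $\nu^{-1/2}$.

## 3. The matrix heat operator for arbitrary $\beta$

For $\beta=1,2,4$, let $\mathbb F$ be the real numbers, the complex numbers or the quaternions. The type $A$ process is then the spectrum of a Hermitian Brownian matrix. The type $B$ process consists of the singular values of an $N\times M$ Brownian matrix [21], provided that

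$$
M=N+\nu-\tfrac12+\tfrac1\beta\tag{13}
$$

is an integer at least $N$. We use (13) for all parameters, and call $\nu$ the *index* of the size $N\times M$. We now extend the matrix Laplacian to all real $\beta$ and $M$.

A *frame* is one of the following lists of symbols:

$$
(H),\quad (H,v,h),\quad (Z),\quad (Z,v),\quad (Z,w).
$$

Here $H$ is Hermitian of size $N\times N$, $Z$ is $N\times M$, $v$ is $N\times1$, $w$ is $M\times1$, and $h$ is real. Write $Q=H$ or $Q=ZZ^*$.

A *scalar* is a real polynomial in those of the following generators that the frame contains: $\pi_a=\operatorname{tr}Q^a$ for $a\ge1$, $q_a=v^*Q^av$ or $q_a=w^*(Z^*Z)^aw$ for $a\ge0$, and $h$. A *word* is a product of matrix symbols and their adjoints that makes sense for all $N$ and $M$. Identity matrices count as words. An *expression* is a combination of words of one shape with scalar coefficients, where each factor $q_a$ inside a word is moved into its coefficient.

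The trace of a square expression is a scalar (over the quaternions, "trace" means its real part). We put $\|K\|^2=\operatorname{tr}K^*K$. An expression can be evaluated on real matrices with any number of columns, even when the parameter $M$ is not an integer.

Let $\epsilon$ run over a real orthonormal basis of the rectangular matrices of a given shape over $\mathbb F$. For a word $K$ of the appropriate shape,

$$
\sum\epsilon K\epsilon^*=\beta(\operatorname{tr}K)I,\qquad\sum\epsilon K\epsilon=(2-\beta)K^*,\qquad\sum\epsilon\operatorname{Re}\operatorname{tr}(\epsilon^*K)=K.\tag{14}
$$

For an orthonormal basis of the Hermitian matrices,

$$
\sum\epsilon K\epsilon=\frac\beta2(\operatorname{tr}K)I+\frac{2-\beta}2K^*,\qquad\sum\epsilon\operatorname{Re}\operatorname{tr}(\epsilon K)=\frac{K+K^*}2.\tag{15}
$$

By Leibniz's rule and (14)–(15), half the Laplacian in any one symbol maps expressions to expressions. Its coefficients are polynomial in $N,M$ and *affine in $\beta$*. We use the same rules to define $L_H,L_Z,L_v,L_w$ for all real $\beta,N,M$, and we put $L_h=\frac12\partial_h^2$. For example, with $\pi_0=N$,

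$$
L_Z\pi_a=a\big[(2-\beta)(a-1)+\beta(M-N)\big]\pi_{a-1}+a\beta\sum_{l=0}^{a-1}\pi_l\pi_{a-1-l}.
$$

The sum of these operators over the symbols of a frame is denoted by $L$. They all lower the degree, so their exponentials are finite sums.

For an $N\times1$ expression $K$, let $K'$ be its derivative in the vector symbol at zero, so that $K=K'v+O(|v|^3)$, and likewise for $w$. We also need three substitutions, each of which lowers $N$ or $M$ by one:

$$
H\to\begin{pmatrix}H&v/\sqrt2\\v^*/\sqrt2&h\end{pmatrix},\qquad Z\to(Z\ \ v),\qquad(Z,v)\to\left(\begin{pmatrix}Z\\w^*\end{pmatrix},\ x_Ne_N\right).\tag{16}
$$

In the third one, $x_N$ is a fixed number and $e_N$ is the last basis vector.

**Proposition 5.** *The following hold for all real $\beta$ and $M$.*

*(a) The operators of a frame commute with each other and with the trace. The operators $L_H,L_Z,L_h$ commute with setting the vector symbol to zero, with $K\mapsto K'$, and with right multiplication by $v$.*

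*(b) Making the first or second substitution in (16) and taking a block intertwines $L$ with the operator $L$ of the new frame. Doing so with the third substitution intertwines $L_Z$ with the operator $L$ of the frame $(Z,w)$.*

*(c) Let $F$ be a scalar in the frame $(H)$ or $(Z)$, with matrix gradient $\nabla F$. Then $L\nabla F=\nabla LF$ and $L(F^2)-2FLF=\|\nabla F\|^2$. Evaluation at $Q=\operatorname{diag}(s)$ turns $L$ into the generator of the process of type $A$ or $B$, respectively.*

*(d) Let $H$ or $Z$ be diagonal with $N$ rows, and put $\gamma_i=v_i^2$. Each entry of a scalar, $N\times1$ or $N\times N$ expression has the form $g(\gamma)\prod_{i\in T}v_i$, with $g$ a polynomial and $|T|\le2$. The operator $L_v$ replaces $g$ by*

$$
\sum_i\big(2\gamma_i\partial_{\gamma_i}^2+\delta_i\partial_{\gamma_i}\big)g,\qquad\delta_i=\begin{cases}\beta+2,&i\in T,\\ \beta,&i\notin T.\end{cases}\tag{17}
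$$

*The same holds for $w$, with the additional variable $\gamma_0=\sum_{i>N}w_i^2$ and $\delta_0=\beta(M-N)$.*

The proof is in Appendix A. Note that (17) generates independent squared Bessel processes of dimensions $\delta_i$.

## 4. Proofs of Theorems

For an expression $K$, define the scalar

$$
\mathcal N_t(K)=e^{tL}\big\|e^{-tL}K\big\|^2.\tag{18}
$$

In the frames $(H)$ and $(Z)$ we evaluate it at $Q=\operatorname{diag}(s)$. On invariant polynomials, $P_t$ is the exponential of its generator [18]. Hence $e^{tL}$ preserves inequalities between scalars in the frame $(H)$, and in the frame $(Z)$ when the index is at least $-1/2$.

Let $F=P_tf$. Then $\mathcal N_0(F)=F^2$ and $\mathcal N_t(F)=P_t(f^2)$. Proposition 5(c) gives $\frac d{d\tau}\mathcal N_\tau(F)=\mathcal N_\tau(\nabla F)$, and therefore

$$
\operatorname{Var}f=\int_0^t\mathcal N_\tau(\nabla F)\,d\tau,\qquad\mathcal N_t(\nabla F)=P_t|\nabla f|^2.\tag{19}
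$$

As a function of $x$, the generalized Bessel function in $p(t,y|x)$ is the Laplace transform of a positive measure supported in the ball of radius $|y|/t$ [19]. So $p$ has Gaussian tails in $y$, and $|\nabla^{(x)}\log p|\le(|x|+|y|)/t$. It follows that invariant polynomials are dense in $L^2(p\,dy)$, and that $u\cdot\nabla P_tf$ is the covariance of $f$ with $u\cdot\nabla^{(x)}\log p$. Thus

$$
u^T\mathcal I_t(x)u=\sup_f\frac{(u\cdot\nabla P_tf)^2}{\operatorname{Var}f},\tag{20}
$$

where $f$ runs over nonconstant invariant polynomials. In particular, if $G$ is positive definite and $\operatorname{Var}f\ge\nabla F^TG\nabla F$ for all $f$, then $\mathcal I_t\le G^{-1}$.

The *values* of an expression $A=\sum_a\varphi_aQ^a$ at $s$ are the numbers $A_i=\sum_a\varphi_a(s)s_i^a$. We define $A[S]$ from them by (5). If $B_j=A[\{i,j\}]$ for $j\ne i$, then $B[S]=A[S\cup\{i\}]$ for $i\notin S$.

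### 4.1. Proof of Theorem 1

Two lemmas are needed. The first removes a vector symbol.

**Lemma 6.** *Let $\beta>0$ and consider a frame with a vector symbol. If it contains $Z$, assume that the index is at least $-1/2$. If it contains $w$, assume also that $M\ge N$. At the point where the vector is zero:*

*(i) $e^{tL}\varphi\ge0$ for every scalar $\varphi$ that is nonnegative on real matrices with $N$ rows. Consequently $\mathcal N_t(\varphi)\ge\varphi^2$ for every scalar $\varphi$.*

*(ii) $\mathcal N_t(K)\ge\beta t\,\mathcal N_t(K')$ for every $N\times1$ expression $K$. The right side is computed in the frame $(H)$ or $(Z)$, with $h$ held fixed.*

*Proof.* We write $v$ for the vector and put $L^\circ=L-L_v$, so that $e^{tL}=e^{tL^\circ}e^{tL_v}$. By (17), applying $e^{tL_v}$ to a scalar at $v=0$ averages it over independent variables $\gamma_i\sim t\chi^2_\beta$, and over $\gamma_0\sim t\chi^2_{\beta(M-N)}$ if present. The operator $e^{tL^\circ}$ also preserves inequalities. This proves the first claim in (i), and the second follows by Cauchy–Schwarz.

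For (ii), take $H$ or $Z$ diagonal and write the entries of $e^{-tL}K$ as $g_i(\gamma)v_i$. By (17), the derivative of $e^{-tL^\circ}K=e^{tL_v}e^{-tL}K$ at zero is diagonal. Its $i$th entry $\bar g_i$ is the mean of $g_i$ when the law of $\gamma_i$ is changed to $t\chi^2_{\beta+2}$. That law is the size-biased version of $t\chi^2_\beta$, so $\mathbb E[\gamma_ig_i]=\beta t\,\bar g_i$. Hence, at $v=0$,

$$
e^{tL_v}\|e^{-tL}K\|^2=\sum_i\mathbb E[\gamma_ig_i^2]\ge\sum_i\frac{\mathbb E[\gamma_ig_i]^2}{\mathbb E\gamma_i}=\beta t\,\|e^{-tL^\circ}K'\|^2.
$$

Apply $e^{tL^\circ}$ to both sides. If $h$ is present, remove its Gaussian average by Jensen's inequality. $\square$

**Lemma 7.** *For $\beta>0$, distinct $s_i$ and any $N\times N$ expression $A$ in the frame $(H)$,*

$$
\mathcal N_t(A)\ge\sum_S|S|!\Big(\frac{\beta t}2\Big)^{|S|-1}A[S]^2.\tag{21}
$$

*Proof.* We use induction on $N$, both sides being zero for $N=0$. Since $L$ commutes with the trace, $\mathcal N_t(A)$ is the sum of the $N$ diagonal entries of $e^{tL}(e^{-tL}A)^2$ at $\operatorname{diag}(s)$.

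Consider the last entry and make the first substitution in (16). The last column of $A$ splits into an $(N-1)\times1$ expression $K$ and a scalar $\varphi$. By Proposition 5(b), the entry equals $\mathcal N_t(\varphi)+\mathcal N_t(K)$ at $v=0$, $h=s_N$.

At this point $\varphi=A_N$. The traces do not change to first order in $v$, so expanding the powers of the block matrix gives $K'=B^{(N)}/\sqrt2$, where $B^{(N)}$ has the values $A[\{j,N\}]$ at $(s_1,\dots,s_{N-1})$. Now apply Lemma 6.

Any other diagonal entry becomes the last one after a permutation of the $s_i$. Therefore

$$
\mathcal N_t(A)\ge\sum_i\Big[A_i^2+\frac{\beta t}2\,\mathcal N_t(B^{(i)})\Big].
$$

Insert the induction hypothesis for $B^{(i)}$. Each set $S$ arises from $|S|$ choices of $i$, which gives (21). $\square$

*Proof of Theorem 1.* Take $A=\nabla F$, so that $A[S]=\partial_SF$. By (B.3), the right side of (21) equals $|J_t^{-T}\nabla F|^2$. Together with (19), this gives the gradient estimate and (7). Then (20) gives (6).

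For sharpness, put $x=\sqrt\beta z$. In the variable $z$, neither the drift nor $J_\tau$ depends on $\beta$, and the generator is $L=\frac1{2\beta}\Delta+L_\infty$ with $L_\infty$ the drift term. Fix a symmetric polynomial $F(z)$ and let $f=e^{-tL}F$. By (19),

$$
\beta\operatorname{Var}f=\int_0^te^{\tau L}|\nabla_ze^{-\tau L}F|^2\,d\tau\ \longrightarrow\ \int_0^t|J_\tau^{-T}\nabla_zF|^2\,d\tau .
$$

Here we used that $L\to L_\infty$ on polynomials of bounded degree, and that $e^{\tau L_\infty}$ is composition with the frozen flow.

The vectors $\nabla_zF(z)$ fill $\mathbb R^N$. By (20), $\mathcal I_t$ is therefore invertible and $\beta\operatorname{Var}f\ge\nabla_zF^T\mathcal I_t^{-1}\nabla_zF$. Combined with (6), this shows that $\mathcal I_t^{-1}\to(\mathcal I_t^\infty)^{-1}$. $\square$

### 4.2. Proof of Theorem 2

We now write $Y$ for the $N\times M$ symbol, and we split it as $Y=(Z\ \ v)$ and $Z=\binom X{w^*}$. The symbol $X$ has size $(N-1)\times(M-1)$, so it has the same index as $Y$. Throughout, the $s_i=x_i^2$ are positive and distinct, and $A$ is an $N\times N$ expression in $Y$. The subscript $(i)$ denotes evaluation at $v=x_ie_i$, $ZZ^*=\operatorname{diag}(s)-vv^*$.

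**Lemma 8.** *Let $\beta\ge1$ and $M\ge N$. For each $i$ there is a square expression $B^{(i)}$ in $X$, with values $A[\{i,j\}]$ at $(s_j)_{j\ne i}$, such that $U_i=A_i^2+\beta t\,\mathcal N_t(B^{(i)}X)$ satisfies*

$$
\mathcal N_t(A)\ge\sum_iU_i,\qquad\mathcal N_t(Av)_{(i)}\ge\big(s_i+(\beta-1)t\big)U_i .
$$

*Proof.* We first represent $e^{tL_v}$ at a real point $v\ne0$. By orthogonal equivariance we may take $Z$ diagonal. Let $\xi_j\sim N(v_j,t)$, and let $\eta_j$ be symmetric with $\eta_j^2\sim t\chi^2_{\beta-1}$, all independent. Put $\hat v_j=\xi_j+\mathrm i\eta_j$.

For a polynomial $g$ of one variable, $\mathbb E\,g(|\hat v_j|^2)$ is the mean of $g$ under the squared Bessel process of dimension $\beta$ started at $v_j^2$. Let $\bar g$ be the corresponding mean in dimension $\beta+2$. Then

$$
\mathbb E\big[\xi_j\,g(|\hat v_j|^2)\big]=v_j\bar g,\qquad\mathbb E\big[\eta_j^2\,g(|\hat v_j|^2)\big]=(\beta-1)t\,\bar g.\tag{22}
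$$

The second identity is size-biasing of $\eta_j^2$. For the first, put $\zeta=\eta^2$ and $\gamma=\xi^2+\zeta$. The generator $\frac12\partial_\xi^2+2\zeta\partial_\zeta^2+(\beta-1)\partial_\zeta$ maps $\xi g(\gamma)$ to $\xi\,[2\gamma g''+(\beta+2)g']$, as required.

By (17), (22) and the symmetry of the $\eta_j$, we have $e^{tL_v}K(Z,v)=\mathbb E\,K(Z,\hat v)$ for scalar, $N\times1$ and $N\times N$ expressions $K$. Put $A^\circ=e^{-tL_Z}A$. We claim that

$$
e^{tL_v}(e^{-tL}A)^2\ge A^{\circ*}A^\circ,\qquad e^{tL_v}\|e^{-tL}(Av)\|^2\ge\Big(1+\frac{(\beta-1)t}{|v|^2}\Big)\|A^\circ v\|^2.\tag{23}
$$

The first inequality is Jensen's inequality for random matrices. For the second, write the entries of $e^{-tL}(Av)$ as $g_j(\gamma)v_j$. Those of $A^\circ v$ are then $\bar g_jv_j$, where the bar averages $\gamma_j$ in dimension $\beta+2$ and the other variables in dimension $\beta$. By (22) and Cauchy–Schwarz,

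$$
\mathbb E\big[(\xi_j^2+\eta_j^2)g_j^2\big]\ge\big(v_j^2+(\beta-1)t\big)\bar g_j^{\,2}.
$$

Summing over $j$ and using $v_j^2\le|v|^2$ proves the claim.

By symmetry it suffices to treat $i=N$. Make the third substitution in (16), and take the last diagonal entry of the first inequality in (23). The two right sides become

$$
\|A^\circ e_N\|^2\quad\text{and}\quad\big(s_N+(\beta-1)t\big)\|A^\circ e_N\|^2 .
$$

Now apply $e^{t(L_X+L_w)}$ at $w=0$, $XX^*=\operatorname{diag}(s_1,\dots,s_{N-1})$. This preserves the inequalities by Lemma 6(i).

By Proposition 5(b), the left sides become the last diagonal entry of $e^{tL}(e^{-tL}A)^2$ and $\mathcal N_t(Av)_{(N)}$, respectively. The factor $\|A^\circ e_N\|^2$ becomes $\mathcal N_t(\varphi)+\mathcal N_t(K)$ in the frame $(X,w)$, where $\varphi$ and $K$ are the scalar and vector blocks of $Ae_N$. Since

$$
YY^*=\begin{pmatrix}XX^*&Xw\\w^*X^*&s_N+|w|^2\end{pmatrix},
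$$

we have $\varphi=A_N$ at our point and $K'=B^{(N)}X$, where $B^{(N)}$ has the stated values. Lemma 6 gives $\mathcal N_t(\varphi)+\mathcal N_t(K)\ge U_N$. This proves the second assertion, and summing the diagonal entries proves the first. $\square$

**Lemma 9.** *For $\beta\ge1$ and $\nu\ge1/2$,*

$$
\mathcal N_t(AY)\ge\sum_S|S|!\,(\beta t)^{|S|-1}\prod_{j\in S}(s_j+\kappa_{|S|}t)\,A[S]^2.\tag{24}
$$

*Proof.* Put $K=e^{-tL}(AY)$ and write $e^{tL}(K^*K)=\sum_{a\ge0}\varphi_a(Y^*Y)^a$. Taking the trace of this $M\times M$ expression gives

$$
\mathcal N_t(AY)=(M-N)\varphi_0+\sum_i\sum_{a\ge0}\varphi_as_i^a .
$$

Taking instead its last diagonal entry after substituting $Y=(Z\ \ v)$ gives

$$
\mathcal N_t(Av)=\varphi_0+\sum_{a\ge1}\varphi_a\,v^*(YY^*)^{a-1}v .
$$

This equals $\varphi_0$ at $v=0$, $ZZ^*=\operatorname{diag}(s)$, and it equals $\sum_a\varphi_as_i^a$ at the point $(i)$. Lemma 6(ii) and Lemma 8 therefore yield

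$$
\mathcal N_t(AY)\ge(M-N)\,\beta t\,\mathcal N_t^{-}(A)+\sum_i\big(s_i+(\beta-1)t\big)U_i,\tag{25}
$$

where the superscript $-$ means that $M$ is replaced by $M-1$. That replacement lowers the index to $\nu-1\ge-1/2$, so $\mathcal N^-_t(A)\ge0$. If $\nu\ge3/2$, Lemma 8 applies again and gives $\mathcal N_t^-(A)\ge\sum_iU_i^-$.

We now use induction on $N$, for all $\nu\ge1/2$ at once. Note that $\kappa_{n-1}(\nu)\ge\kappa_{n-1}(\nu-1)=\kappa_n(\nu)$. Hence $U_i$, and also $U_i^-$ when $\nu\ge3/2$, is at least

$$
\sum_{S\ni i}(|S|-1)!\,(\beta t)^{|S|-1}\prod_{j\in S\setminus\{i\}}(s_j+\kappa_{|S|}t)\,A[S]^2 .
$$

If $\nu<3/2$, then $\kappa_n=\beta-1$. If $\nu\ge3/2$, then $\kappa_n\le\beta-1+\beta(M-N)$. In either case (25) supplies the missing factor $s_i+\kappa_{|S|}t$, and summing over $i$ gives (24). $\square$

*Proof of Theorem 2.* The matrix gradient is $\nabla F=AY$ with $A_i=2\,\partial F/\partial s_i$. Insert (24) in (19) and use $s_j+\kappa\tau\ge(\tau/t)(s_j+\kappa t)$ for $\tau\le t$. Integrating in $\tau$ gives (9).

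On the frozen side, integrating (B.5) over $[0,ct]$ gives

$$
\nabla F^T(\mathcal I^\infty_{ct})^{-1}\nabla F\le\frac2\beta\sum_S(|S|-1)!\prod_{j\in S}\big[16\beta ct\,\big(s_j+(\nu+8N)\beta ct\big)\big](\partial_SF)^2 .
$$

The constant in (10) satisfies $16c\le1$ and $16c^2\beta(\nu+8N)\le\kappa_N\le\kappa_{|S|}$. So the right side is at most $\operatorname{Var}f$ by (9), and (20) proves (10).

Finally, $\kappa_N/(\beta(\nu+N))$ is at least $1/3$ if $\nu\ge2N+1$, and at least $1/(4N+1)$ if $\beta\ge2$. Since $\mathcal I_t^\infty$ decreases in $t$, the two special values of $c$ follow. $\square$

### 4.3. Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* The variance inequalities in (7) and (9) are polynomial in $s$, so they extend to the closed chamber. At a given point, $\partial F/\partial s_i=\phi(s_i)$ for a polynomial $\phi$ of one variable, and $\partial_SF$ is its divided difference on the nodes $(s_i)_{i\in S}$.

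Let $u=\dot s$ be a tangent vector of the curve. Then $\sum_iu_is_i^a=0$ for $0\le a\le n-2$. For a set $T$ of size $n-1$, subtract from $\phi$ its interpolating polynomial on the nodes of $T$. This gives

$$
u\cdot\nabla_sF=\sum_{i\notin T}u_i\,\partial_{T\cup\{i\}}F\prod_{j\in T}(s_i-s_j).
$$

Apply Cauchy–Schwarz, average over $T$, and keep only the terms with $|S|=n$ in (7) or (9):

$$
(u\cdot\nabla_sF)^2\le\frac{n|u|^2R^{2n-2}}{\binom N{n-1}}\sum_{|S|=n}(\partial_SF)^2\le\frac{n\beta|u|^2}{2\varrho}\Big(\frac{eR^2}{N\varrho}\Big)^{n-1}\operatorname{Var}f .
$$

We used $N(N-1)\cdots(N-n+2)\ge(N/e)^{n-1}$. By (20), this bounds the Fisher information along the curve. The speed of $\sqrt p$ in $L^2$ is half the square root of that information, and integrating it gives (11). $\square$

*Proof of Theorem 4.* Below, $C$ denotes constants that depend only on $N$, $x$ and $x'$.

We start with the upper bound. Every nonempty level set of $(\sum x_i^2,\dots,\sum x_i^{2n-2})$ in the closure of $C_B$ is connected. This is Lemma 2.12 of [20], which extends results of Arnold, Givental and Kostov. The level set is semialgebraic, so it contains a rectifiable curve from $x$ to $x'$. For $\beta\ge2$ we have $\kappa_n\ge\beta\nu/(2N+1)$, and (11) gives

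$$
d_t^2\le C\beta\,(\beta^2\nu t^2)^{-n}=C(t_n/t)^{2n}.
$$

Since also $d_t\le\sqrt2$, the upper bound follows.

For the lower bound we use the statistic $f=e^{-tL}\pi_n$, which for $\beta=1$ is the estimator of [12]. Its mean is $\pi_n(x)$. To bound its variance, write the generator in the variables $s$ as $L=L_0+\beta L_1+\beta\nu D$, where

$$
D=\sum_i\partial_i,\qquad L_0=D+2\sum_is_i\partial_i^2,\qquad L_1=\frac D2+2\sum_{i\ne j}\frac{s_i}{s_i-s_j}\partial_i .
$$

Let an operator $K$ act on bilinear maps by $(\hat K\mathfrak b)(F,G)=K\mathfrak b(F,G)-\mathfrak b(KF,G)-\mathfrak b(F,KG)$. This action respects commutators. If $\mathfrak m$ denotes multiplication, expanding (18) gives

$$
\operatorname{Var}f=\sum_{j=1}^{2n}\frac{t^j}{j!}(\hat L^j\mathfrak m)(\pi_n,\pi_n).
$$

The sum stops at $2n$ because its $j$th term is homogeneous of degree $2n-j$ in $s$.

Since $L_1$ and $D$ are derivations, $\hat L_1\mathfrak m=\hat D\mathfrak m=0$. Hence the $j$th term has degree at most $j-1$ in $\beta$.

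Next, $D$ commutes with $[D,L_0]$ and with $[D,L_1]$. In a product of $j$ operators applied to $\mathfrak m$, move every $\hat D$ to the right. A term survives only if each $\hat D$ is absorbed in a commutator with its own factor $\hat L_0$ or $\hat L_1$. Hence the $j$th term has degree at most $j/2$ in $\nu$.

With $\tau=t/t_n$, we conclude that from either starting point

$$
\operatorname{Var}f\le\frac C\beta\sum_{j=1}^{2n}(\beta\sqrt\nu\,t)^j=C\sum_{j=1}^{2n}\tau^j\beta^{j/(2n)-1}\le C\max\{\tau,\tau^{2n}\}.
$$

Let $\delta=|\pi_n(x)-\pi_n(x')|>0$. Chebyshev's inequality for $f$ gives the total variation bound. Finally, let $p,p'$ be the two densities, and let $g$ be $f$ minus the average of its two means. By Cauchy–Schwarz,

$$
\delta^2=\Big(\int g\,(p-p')\Big)^2\le2d_t^2\int g^2(p+p')\le d_t^2\big(\delta^2+C\max\{\tau,\tau^{2n}\}\big).
$$

This is the lower bound in (12). $\square$

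## 5. Concluding Remarks

For Dyson's model, thermal motion never preserves more Fisher information than the frozen system. For interacting Bessel processes we have proved this only after replacing $t$ by $ct$. We expect that $c=1$ is valid, but our method does not give it. Lemma 8 discards row $i$ and column $i$ together, whereas the exact frozen formula (B.4) contains paths that visit them at different moments.

Theorem 2 does not cover $\beta<1$ or $\nu<1/2$. The constant in Theorem 4 is not uniform in $N$ or in the two configurations, and we have not determined the limiting profile of $d_t$ at times of order $t_n$. Inequality (6) makes sense for the radial Dunkl process of any root system, and we leave open whether it holds in that generality.

## Appendix A. Proof of Proposition 5

First, an expression that vanishes on all real matrices of some size, with $N$ and $M$ large compared with its degree, is zero. To see this, take $H$ or $Z$ diagonal. For large sizes, the generators of bounded degree, the first two diagonal entries and the first two coordinates of the vector are algebraically independent. The words that contain $vv^*$ or $ww^*$ have distinct monomials as their $(1,2)$ entries, so their coefficients vanish. The remaining words have distinct monomials as their $(1,1)$ entries, so their coefficients vanish too.

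Now apply one of the identities in (a) or (b), or one of the two gradient identities in (c), to a fixed expression. Each side involves at most two Laplacians. The difference of the two sides is therefore an expression whose coefficients are polynomials in $\beta,N,M$ of degree at most two in $\beta$.

For $\beta=1,2,4$ and integer sizes, these identities are elementary properties of the Euclidean Laplacian on matrices over $\mathbb F$. By the first paragraph, the coefficients vanish for these three values of $\beta$ and all large integers $N,M$. Hence they vanish identically.

For the last claim in (c), fix $N$ and $M$ and eliminate $\nu$ by (13). Both $L$ and the generator are then affine in $\beta$ and polynomial in $M$. They agree for $\beta=1,2$ and all integers $M\ge N$, where the generator is the radial part of half the matrix Laplacian [21]. So they always agree.

For (d), the form of the entries is read off from the words $Q^av$, $Q^a$ and $Q^avv^*Q^l$, with $Zw$ in place of $v$ in the frame $(Z,w)$. Over $\mathbb F$, half the Laplacian in one coordinate acts on $g(|v_i|^2)$ as $2\gamma\partial^2+\beta\partial$. On $g(|v_i|^2)$ times a real-linear function of $v_i$, it acts as $2\gamma\partial^2+(\beta+2)\partial$. This is (17) for $\beta=1,2$ and integer $M\ge N$. Both sides are affine in $\beta$ and polynomial in $M$, which completes the proof. $\square$

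## Appendix B. The frozen flows and matching polynomials

Let $G$ be a finite graph with edge weights $\omega_e$ and vertex parameters $u_i$. Its matching polynomial is

$$
\mu_G(\zeta)=\sum_{\text{matchings }\mathcal M}\ \prod_{e\in\mathcal M}(-\omega_e)\prod_{i\text{ unmatched}}(\zeta-u_i).
$$

The Christoffel–Darboux identity of [17] reads

$$
\sum_\Gamma\omega(\Gamma)\,\mu_{G-\Gamma}(\zeta)\,\mu_{G-\Gamma}(\zeta')=\sum_\rho\frac{\mu_G(\zeta)\mu_G(\zeta')}{(\zeta-\rho)(\zeta'-\rho)}.\tag{B.1}
$$

Here $\Gamma$ runs over directed self-avoiding paths, including single vertices, $\omega(\Gamma)$ is the product of the edge weights, and $\rho$ runs over the zeros of $\mu_G$ with multiplicity. To recall the proof, iterate the recurrence $\mu_G=(\zeta-u_i)\mu_{G-i}-\sum_j\omega_{ij}\mu_{G-i-j}$. It shows that the paths starting at $i$ contribute

$$
\frac{\mu_G(\zeta)\mu_{G-i}(\zeta')-\mu_{G-i}(\zeta)\mu_G(\zeta')}{\zeta-\zeta'}.
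$$

Then sum over $i$, using $\mu_G'=\sum_i\mu_{G-i}$.

Let $\lambda$ be the point $\Phi_t(x)$ written in the variables $s$. Differentiating the equation for the zeros gives the known formula (see [6, 7])

$$
\Psi(z):=\prod_a(z-\lambda_a)=\mathcal L\prod_i(z-s_i).
$$

In type $A$, $\mathcal L=\exp(-\theta\partial_z^2/2)$ with $\theta=\beta t/2$. In type $B$, $\mathcal L=\exp(-\theta[z\partial_z^2+(\alpha+1)\partial_z])$ with $\theta=\beta t$ and $\alpha=\nu-1/2$.

The covectors $g^z=-\nabla_s\Psi(z)$ have components $\Psi(z)/(z-\lambda_a)$ in the coordinates $\lambda$. They therefore span $\mathbb R^N$ as $z$ varies. Writing $s^rg$ for the vector $(s_i^rg_i)_i$, we have

$$
(s^rg^z)[S]=\mathcal L\Big[z^r\prod_{j\notin S}(z-s_j)\Big],\qquad0\le r<|S|.\tag{B.2}
$$

**Type $A$.** Take the complete graph with $\omega_e=\theta$ and $u_i=s_i$. Then $\mu_G=\Psi$, and $\mu_{G-\Gamma}(z)=g^z[S]$ for each of the $|S|!$ paths with vertex set $S$. So (B.1) is an identity between two bilinear forms evaluated at $g^z$ and $g^{z'}$. Since these covectors span,

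$$
|J_t^{-T}\nabla F|^2=\sum_S|S|!\,\theta^{|S|-1}(\partial_SF)^2.\tag{B.3}
$$

**Type $B$.** First let $\alpha\ge0$ be an integer. Take the complete bipartite graph with rows $1,\dots,N$, columns $1,\dots,N$ and $\alpha$ extra columns, with all $u_i=0$. The edge from row $i$ to column $i$ has weight $\theta+s_i$, and all other edges have weight $\theta$. Expanding in the $s_i$ shows that $\mu_G(\zeta)=\zeta^\alpha\Psi(\zeta^2)$.

For a path $\Gamma$ from a row to a column, let $S$ be the set of $i\le N$ such that $\Gamma$ visits row $i$ or column $i$. Let $r$ be the number of these indices that are visited only as columns. Then $\Gamma$ has $|S|-r$ rows and as many columns, so $r\le|S|/2$. Moreover, $\zeta^{-\alpha}\mu_{G-\Gamma}(\zeta)$ is (B.2) at $z=\zeta^2$.

Divide (B.1) by $(\zeta\zeta')^\alpha$ and take the part that is even in $\zeta$. The left side becomes twice the sum over paths from a row to a column. The right side becomes $2\sum_a\lambda_a\Psi(z)\Psi(z')/[(z-\lambda_a)(z'-\lambda_a)]$. With $g=\nabla_sF$, it follows that

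$$
\frac14|J_t^{-T}\nabla_xF|^2=\sum_a\lambda_a\Big(\frac{\partial F}{\partial\lambda_a}\Big)^2=\sum_{\Gamma:\ \text{row}\to\text{column}}\omega(\Gamma)\,\big((s^rg)[S]\big)^2.\tag{B.4}
$$

Group the paths that differ only in the labels of their $k$ extra columns, giving each group the multiplicity $\alpha(\alpha-1)\cdots(\alpha-k+1)$. The identity for $g^z,g^{z'}$ is then polynomial in $\alpha$. So (B.4) holds in this form for all real $\alpha\ge0$.

We claim that, with $\Theta=(\nu+8N)\theta$,

$$
|J_t^{-T}\nabla_xF|^2\le4\sum_S8^{|S|}\,|S|!\,\theta^{|S|-1}\prod_{j\in S}(s_j+\Theta)\,(\partial_SF)^2.\tag{B.5}
$$

Fix $r$ and a set $S$ of size $n$. Relabel its nodes as $s_1<\dots<s_n$, and put $\sigma_i=s_i+\Theta$.

There are $n!\binom{n-r}r$ ways to place the rows and the $r$ column-only indices along a path. Expand each weight $\theta+s_i$ into its two terms. Each of the other $n-2r$ columns then does one of two things:

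- It contributes a factor $s_i$, where $i$ is one of its at most two neighbouring rows. Different columns use different $i$.
- It contributes a factor $\theta$, with total multiplicity at most $\alpha+2N$ in absolute value.

The remaining $n-1$ edges contribute $\theta$ each. So the total absolute weight of the paths with data $(S,r)$ is at most

$$
n!\binom{n-r}r3^{n-2r}\,\theta^{n-1}\prod_{i>2r}\sigma_i .
$$

Let $S_j$ be $S$ without its $j$ smallest nodes. Leibniz's rule for divided differences gives

$$
|(s^rg)[S]|\le\sum_{j\le r}\binom rjs_{j+1}^{r-j}\,|g[S_j]| .
$$

Since $s_{j+1}^{2r-2j}\Theta^j\le\sigma_{j+1}\cdots\sigma_{2r}$, Cauchy–Schwarz yields

$$
\prod_{i>2r}\sigma_i\,\big((s^rg)[S]\big)^2\le4^r\sum_{j\le r}\Theta^{-j}\prod_{i\in S_j}\sigma_i\ g[S_j]^2 .
$$

The numbers $a_n=\sum_r\binom{n-r}r3^{n-2r}4^r$ satisfy $a_n=3a_{n-1}+4a_{n-2}$ with $a_0=1$ and $a_1=3$, so $a_n\le4^n$.

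A set $T$ of size $k$ arises as $S_j$ only for $j\le k$, and then from at most $N^j/j!$ sets $S$. The total coefficient of $\prod_{i\in T}\sigma_i\,g[T]^2$ is therefore at most

$$
4^kk!\,\theta^{k-1}\sum_{j=0}^k\binom{k+j}j\Big(\frac{4N\theta}\Theta\Big)^j\le8^kk!\,\theta^{k-1}.
$$

The last step uses $4N\theta/\Theta\le1/2$ and $\sum_{j=0}^k\binom{k+j}j2^{-j}=2^k$. This proves (B.5).

## References

[1] S. Andraus, M. Katori and S. Miyashita, Two limiting regimes of interacting Bessel processes, *J. Phys. A* **47** (2014) 235201; arXiv:1309.2733.

[2] S. Andraus, M. Katori and S. Miyashita, Interacting particles on the line and Dunkl intertwining operator of type A: application to the freezing regime, *J. Phys. A* **45** (2012) 395201.

[3] S. Andraus and S. Miyashita, Two-step asymptotics of scaled Dunkl processes, arXiv:1412.2832.

[4] S. Andraus and M. Voit, Limit theorems for multivariate Bessel processes in the freezing regime, arXiv:1804.03856.

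[5] M. Voit and J. H. C. Woerner, Functional central limit theorems for multivariate Bessel processes in the freezing regime, *Stoch. Anal. Appl.* **39** (2021) 136–156.

[6] C. Cuenca and C. McSwiggen, The rectangular finite free heat flow, arXiv:2606.06859.

[7] J. Garza-Vargas, N. Srivastava and Z. Stier, Finite free information inequalities, arXiv:2602.15822.

[8] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[9] K. Suzuki, Curvature bound of Dyson Brownian motion, arXiv:2301.00262.

[10] J. Boursier, D. Chafaï and C. Labbé, Universal cutoff for Dyson Ornstein Uhlenbeck process, *Probab. Theory Relat. Fields* **185** (2023) 449–512.

[11] S. Chan-Ashing, On the cutoff phenomenon for Dyson–Laguerre processes, arXiv:2509.19798.

[12] S. Thépaut and N. Verzelen, Optimal estimation of Schatten norms of a rectangular matrix, arXiv:2111.13551.

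[13] W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.* **45** (2017) 2218–2247.

[14] P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, *Probab. Theory Relat. Fields* **131** (2005) 1–61.

[15] A. Edelman, The random matrix technique of ghosts and shadows, *Markov Process. Relat. Fields* **16** (2010) 783–790.

[16] B. K. Driver, B. C. Hall and T. Kemp, The large-$N$ limit of the Segal–Bargmann transform on $\mathbb U_N$, *J. Funct. Anal.* **265** (2013) 2585–2644.

[17] O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems, *Commun. Math. Phys.* **25** (1972) 190–232.

[18] M. Rösler, Generalized Hermite polynomials and the heat equation for Dunkl operators, *Commun. Math. Phys.* **192** (1998) 519–542.

[19] M. Rösler, Positivity of Dunkl's intertwining operator, *Duke Math. J.* **98** (1999) 445–463.

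[20] J. Acevedo, G. Blekherman, S. Debus and C. Riener, The wonderful geometry of the Vandermonde map, arXiv:2303.09512.

[21] M. Katori and H. Tanemura, Symmetry of matrix-valued stochastic processes and noncolliding diffusion particle systems, *J. Math. Phys.* **45** (2004) 3058–3085.
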